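# Learning Latent-Variable PCFGs from Outside Features Alone: Algorithms and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that learns a latent-variable PCFG from skeletal trees under a one-sided condition: features of the outside tree must distinguish the hidden states. The guarantee of Cohen, Stratos, Collins, Foster and Ungar (2014) also needs inside features that distinguish the states, and a positive lower bound on every binary rule probability. We remove both requirements and keep the optimal $\epsilon^{-2}$ dependence on the accuracy, up to logarithmic factors. The algorithm evaluates a tree by solving a least-squares problem, and uses the solutions of these problems to construct its own inside features.

**Keywords:** latent-variable PCFGs, method of moments, feature learning

## 1. Introduction

A latent-variable PCFG (L-PCFG) attaches a hidden state to each node of a parse tree. Such models can encode noisy parities (Mossel and Roch, 2006), so efficient learning is believed to require some assumption. Spectral methods assume that each hidden state can be detected from two sides: from the *inside* tree below the node, and from the *outside* tree around it.

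The main guarantee of this kind is Theorem 8 of Cohen et al. (2014). Consider a grammar with $k$ non-terminals, $m$ hidden states and $n$ words. To reach $\ell_1$ error $\epsilon$ on trees of size $N$, with confidence $1-\delta$, that theorem asks for on the order of
$$\frac{N^2m^2\log(k/\delta)}{\gamma^2\,\epsilon^2\,\xi^4\,\sigma^4}\tag{1}$$
examples of each in-terminal. Here $\gamma$ is the least binary rule probability, $\xi$ measures the quality of the inside features, and $\sigma$ is the $m$th singular value of the inside-outside correlation. The bound is vacuous if one binary rule is absent, or if the inside features miss one direction of the state space.

We show that $\gamma$, $\xi$ and the inside features can all be dispensed with. Our main result, Theorem 5, is a polynomial-time algorithm that uses
$$\frac1{\epsilon^2}\left(\frac{Nkmn}{\zeta}\log\frac2{\epsilon\delta}\right)^{O(1)}$$
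examples. The parameter $\zeta$ involves only the outside features, and $\zeta\ge\sigma$ for every choice of inside features. The exponent is an absolute constant, independent of the number of states and of the shape of the trees.

The proof has three parts.

- *A least-squares form of the inside algorithm.* Section 6 assigns a cost to each tree. Theorem 2 shows that a small cost certifies an accurate estimate, whatever inside features are used.
- *Learning the inside features.* Section 7 turns least-squares solutions into candidate features. Theorem 3 shows that if no candidate adds a new direction, then the model is accurate. Theorem 4 shows that this happens after few additions.
- *Removing positivity.* The first two parts concern grammars with positive parameters. Section 8 adds noise to the training trees and extrapolates to zero noise.

We also show how to compute the marginals used in parsing (Proposition 6). The exponent in Theorem 5 is large, so for the case where good inside features are supplied we give a separate, direct improvement of (1) (Proposition 7).

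## 2. Related Work

The closest work is that of Cohen et al. (2014), whose moments we use. It builds on the algorithm of Hsu et al. (2009) for hidden Markov models (HMMs), and is related to that of Bailly et al. (2010) for tree automata. Cohen and Collins (2014) recover L-PCFG parameters by assuming pivot features on both sides. Siddiqi et al. (2010) allow rank-deficient HMMs, but their bounds depend on the least nonzero singular value of a two-sided correlation. For sequence models, the filter stability theorem of Golowich et al. (2022) leads to quasi-polynomial algorithms under a one-sided condition. We know of no earlier polynomial-time guarantee for L-PCFGs under a one-sided condition.

Enlarging a basis whenever the hypothesis fails is the idea behind the algorithm of Angluin (1987). Kakade et al. (2023) and Liu and Moitra (2024) learn HMMs from conditional queries, and the latter control error growth by solving convex programs at inference time. We also optimize at inference time. However, we have only independent examples, and our recursion is bilinear.

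Several standard devices appear below. Our linearization resembles Gauss–Newton smoothing (Bell, 1994). We count rounds with the determinant argument used for linear bandits (Dani et al., 2008). Richardson extrapolation in a noise level is familiar from quantum error mitigation (Temme et al., 2017). Marginals are computed by a form of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017).

## 3. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A third-order tensor $D$ is viewed as a bilinear map, so $\|D(u,u')\|\le\|D\|_F\|u\|\|u'\|$. Absolute values and inequalities between vectors are entrywise. Running times count arithmetic operations, standard matrix decompositions and evaluations of the given features.

A tree $t$ has $|t|$ nodes, one for each rule. Node $v$ has rule $r_v$, subtree $t_v$ and, if it is binary, children $v1$ and $v2$. The tree with top rule $r$ and subtrees $t_1,t_2$ is $r(t_1,t_2)$. A *context* $o$ is a tree with one subtree replaced by a hole that keeps its label. The hole may be at the root. Filling it with $t'$ gives $o[t']$. We omit non-terminal superscripts when they are determined by the tree.

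## 4. L-PCFGs

### 4.1 Basic Definitions

The $k$ non-terminals are divided into in-terminals, with rules $a\to b\,c$, and pre-terminals, with rules $a\to x$ for $x\in[n]$. Non-terminal $a$ has $m_a\le m$ hidden states. From state $h$, the binary rule $r$ with child states $h_2,h_3$ has probability $T^r_{h,h_2,h_3}$. The lexical rule $r$ has probability $q^r_h$. The root is $a(h)$ with probability $\pi(a,h)$.

The inside vector of a skeletal tree is defined by
$$y(r)=q^r,\qquad y(r(t_1,t_2))=T^r(y(t_1),y(t_2)).$$
A tree with root label $a$ has probability $p(t)=\sum_h\pi(a,h)y(t)_h$. We allow derivations that do not terminate, but sums range over finite trees only.

### 4.2 Training Examples and the Outside Condition

The learner can draw independent trees from $p$, and independent *examples* of each non-terminal $a$. An example is an outside tree $O$ together with an inside tree $T_1$. It has an unobserved state $H$, and conditionally on $(O,H)$ the tree $T_1$ is generated from $a(H)$. We write $R$ for the top rule of $T_1$ and $T_2,T_3$ for its two subtrees. Probabilities and expectations over examples of $a$ are $\mathbf P_a$ and $\mathbf E_a$.

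This conditional law is the property of training examples used in Appendix A of Cohen et al. (2014). It holds exactly if nodes are sampled in proportion to their expected frequency. It also holds if one takes the first node labeled $a$ in a random tree.

We are given outside features $Z=\psi(O)\in\mathbb R^d$ with $\|Z\|\le1$. Let $W^a$ be the matrix whose $h$th column is $\mathbf E_a[Z\,\mathbf 1\{H=h\}]$, and let $\gamma^a_h=\mathbf P_a(H=h)$. Our only condition is the following.

**Condition 1** *There is a known $\zeta>0$ such that $\|W^ay\|\ge\zeta\|y\|_\infty$ for all $a$ and all $y\in\mathbb R^{m_a}$.*

The condition implies $\gamma^a_h\ge\zeta$. In the other direction, $\|W^ay\|\le\|y\|_\infty$ always holds.

For comparison, Cohen et al. take $m_a=m$ and inside features with $\|\phi\|\le1$. They let $I^a$ have columns $\mathbf E_a[\phi(T_1)\mid H=h]$ and set $\Omega^a=\mathbf E_a[\phi(T_1)Z^\top]$. Their parameters are $\xi=\min_a\sigma_m(I^a)$ and $\sigma=\min_a\sigma_m(\Omega^a)$.

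**Lemma 1** *If $\sigma>0$ for some $\phi$, then Condition 1 holds with $\zeta=\sigma$.*

*Proof:* The matrix $\Omega^a=I^a(W^a)^\top$ has rank $m$. Hence any $y$ equals $(I^a)^\top x$ for some $x$ in the column space of $\Omega^a$. The columns of $I^a$ have norm at most 1, so $\|W^ay\|=\|(\Omega^a)^\top x\|\ge\sigma\|x\|\ge\sigma\|y\|_\infty$. ∎

There is no converse. If two states of $a$ have nearly equal inside distributions, then $\sigma$ is nearly zero for every $\phi$, even when the outside tree reveals the state exactly.

For a tree $t$ with root label $a$, define
$$\mu(t)=\mathbf P_a(T_1=t),\qquad \alpha(t)=\mathbf E_a[Z\,\mathbf 1\{T_1=t\}]=W^ay(t).$$
Note that $\|\alpha(t)\|\le\mu(t)$.

## 5. Roadmap

Section 6 estimates $\alpha(t)$ from given inside features, and Section 7 finds the features. Section 8 applies these results to an arbitrary grammar and recovers $p$. The longer proofs are in the appendices.

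In Sections 6 and 7 and Appendix A, we fix a size bound $N$ and assume that the grammar is *$K$-regular*. This means that Condition 1 holds, that $K\ge\max(2,N,k,m,n,1/\zeta)$, and that every binary and lexical parameter is at least $1/K$. We set
$$\tau=K^{-C},\qquad 0<\lambda\le\tau,$$
where $C$ is a sufficiently large absolute constant and $\lambda$ controls the accuracy.

We write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$ **that does not depend on $C$**. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

## 6. A Least-Squares Form of the Inside Algorithm

For each $a$, let $\phi^a$ be any vector-valued function on inside trees that vanishes on trees with more than $N$ nodes. Define
$$\begin{aligned}
U^a&=\mathbf E_a[Z\,\phi^a(T_1)^\top],\\
D^r&=\mathbf E_a[\mathbf 1\{R=r\}\,Z\otimes\phi^b(T_2)\otimes\phi^c(T_3)]&&\text{for } r=a\to b\,c,\\
d^r&=\mathbf E_a[\mathbf 1\{R=r\}\,Z]&&\text{for } r=a\to x.
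\end{aligned}$$
Let $G^a=\sum_t y(t)\phi^a(t)^\top$, summed over trees with root label $a$. The recursion for $y$ gives
$$U^a=W^aG^a,\qquad D^r(u,u')=W^aT^r(G^bu,G^cu'),\qquad d^r=W^aq^r.\tag{2}$$
Estimates $\hat U^a,\hat D^r,\hat d^r$ are called *accurate* if each has Frobenius error at most $\tau\lambda$.

A spectral method solves $\hat Uu_v=\hat D(u_{v1},u_{v2})$ from the leaves upward. Here $U$ may be arbitrarily ill-conditioned, so errors could grow at every level. Figure 1 instead solves for all nodes together and penalizes large coefficients. It keeps the problem convex by linearizing around the answers already obtained for the subtrees.

> **Figure 1: Evaluation of a tree $t$.**
>
> First evaluate all proper subtrees of $t$. Call $t$ *ready* if $|t|\le N$ and all of them were accepted. If $t$ is ready:
>
> 1. Set $w(t)=1$ if $t$ is a leaf, and $w(t)=\|\hat\alpha(t_1)\|\,\|\hat\alpha(t_2)\|$ if $t=r(t_1,t_2)$. Write $w_v=w(t_v)$. For non-root $v$, write $\bar u_v=u(t_v)$.
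> 2. Over vectors $(u_v,s_v)$ indexed by the nodes of $t$, minimize $\sum_v(\|u_v\|^2+\|s_v\|^2)/w_v^2$ subject to
> $$\hat Uu_v+\lambda s_v=\begin{cases}\hat d^{r_v}&v\text{ a leaf},\\ \hat D^{r_v}(u_{v1},\bar u_{v2})+\hat D^{r_v}(\bar u_{v1},u_{v2})-\hat D^{r_v}(\bar u_{v1},\bar u_{v2})&\text{otherwise}.\end{cases}$$
> 3. Let $\Phi(t)$ be the minimum, and let $u(t)$ be the optimal $u_v$ at the root. *Accept* $t$ if $\Phi(t)\le\tau/\lambda$.
>
> **Return** $\hat\alpha(t)=\hat Uu(t)$ if $t$ is accepted, and $\hat\alpha(t)=0$ otherwise.

The constraints are always feasible, because any choice of the $u_v$ determines the $s_v$. The procedure aborts if some $w_v$ is zero, but the next theorem excludes this for accurate estimates.

For accepted $t$, put $\Psi(t)=1+\max_v\Phi(t_v)$. Thus $\lambda\Psi(t)\le2\tau$.

**Theorem 2** *Suppose the estimates are accurate. Then every ready tree has $w(t)\asymp\mu(t)$, and every accepted tree satisfies*
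$$\|Uu(t)-\alpha(t)\|+\|\hat\alpha(t)-\alpha(t)\|\lesssim\lambda\Psi(t)\mu(t).$$

*Proof:* See Section A.2. ∎

## 7. Learning the Inside Features

### 7.1 Candidate Features

With poor features, most trees may be rejected. To obtain better features, we insert a tree into a fixed context and read off the least-squares solution near the hole.

For ready $t$, let $\chi(t)=\min\{1,\tau/(\lambda\Phi(t))\}$. Fix a context $o$ and $j\in[N]$. Suppose that $t=o[t']$ is ready and $|t|\le j$. Let $v$ be the node at the hole, $v^\uparrow$ its parent and $v'$ its sibling. Using the optimal solution for $t$, define
$$g_{o,j}(t')=\chi(t)\,w(t)\left(\frac{u_v}{w_v^2},\ \frac{s_v}{w_v^2},\ \frac{w_{v'}\,s_{v^\uparrow}}{w_{v^\uparrow}^2}\right).\tag{3}$$
The third block is omitted if the hole is at the root. For all other $t'$, set $g_{o,j}(t')=0$.

The *candidates from $o$* are the functions $\mathrm{clip}(2^ig_{o,j})$, for $j\in[N]$ and integers $|i|\le N\log_2(1/\lambda)$. Here clip is the projection onto the ball of radius $\lambda^{-1/2}$.

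If the hole has label $a$, set
$$U_g=\mathbf E_a[Z\,g(T_1)^\top],\qquad \Lambda^a=\lambda^2I+U^a(U^a)^\top.$$
Call $o$ *covered* if every candidate $g$ from $o$ with $\mathbf E_a\|g\|^2\le1$ satisfies $\|(\Lambda^a)^{-1/2}U_g\|\le7$. Give each context the weight
$$\nu(o)=\sum_{t':\,|o[t']|\le N}\mu(o[t']).$$
Only contexts of positive weight are considered. We have $\nu(o)\le1$ and $\sum_o\nu(o)\le kN$.

**Theorem 3** *Suppose the estimates are accurate and the uncovered contexts have total weight at most $\lambda^2$. Then, summing over all root labels,*
$$\sum_{|t|\le N}\|\hat\alpha(t)-\alpha(t)\|\le\lambda/\tau^2.$$

*Proof:* See Section A.3. ∎

### 7.2 The Feature-Learning Algorithm

> **Figure 2: Learning a $K$-regular grammar.**
>
> Let $L=\log(1/(\lambda\delta))$ and $M=\lceil\tau^{-3}\lambda^{-2}L^3\rceil$. Start with $\phi^a=0$ for all $a$. Repeat the following round, drawing $M$ fresh examples of each non-terminal in each of steps 1–3.
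>
> 1. Compute the empirical averages $\hat U^a,\hat D^r,\hat d^r$. Set $\hat\Lambda^a=\lambda^2I+\hat U^a(\hat U^a)^\top$.
> 2. Collect all contexts of the sampled inside trees that have at most $N$ nodes.
> 3. For each candidate $g$ from these contexts, compute the empirical averages $\hat U_g$ and $\hat{\mathbf E}\|g\|^2$.
> 4. Look for a candidate with $\hat{\mathbf E}\|g\|^2\le2$ and $\|(\hat\Lambda^a)^{-1/2}\hat U_g\|>3$. If there is none, return the estimates from step 1. Otherwise choose one, let $x$ be a top right singular vector of this matrix, and append the coordinate $\langle x,g(\cdot)\rangle$ to $\phi^a$.

Figure 1 uses the stored moment estimates and never calls the features. Evaluating a new feature therefore does not require evaluating older ones.

**Theorem 4** *With probability at least $1-\delta$, the algorithm in Figure 2 stops within $O(km\log(1/\lambda))$ rounds and its output satisfies the hypotheses of Theorem 3. Its running time is then polynomial in $K$, $d$, $1/\lambda$ and $\log(1/\delta)$.*

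*Proof:* See Section A.4. ∎

## 8. Deriving Estimates for Arbitrary Grammars

We now drop regularity. First add an in-terminal $S$ and a pre-terminal $X$, each with one state and with $Z$ equal to the first unit vector. Give $S\to a(h)\,X$ probability $\pi(a,h)$, and let $X$ emit word 1. Each tree $t$ then extends to a tree $t^+$ with root $S$ and two more nodes, and $[\alpha(t^+)]_1=p(t)$. Draws from $p$ supply the examples of $S$.

Next we define noise at level $\rho$. Traverse the inside tree of an example from the top down. At each node, keep the rule with probability $1-\rho$. Otherwise replace it by a uniformly random rule with the same left-hand side. If the new rule is $a\to b\,c$, attach the inside trees of fresh examples of $b$ and $c$. In either case, continue into the children.

The result is an example from the L-PCFG with parameters
$$(1-\rho)T^{a\to b\,c}_{h,h_2,h_3}+\frac{\rho\,\gamma^b_{h_2}\gamma^c_{h_3}}{(k+2)^2},\qquad (1-\rho)q^r_h+\frac\rho n.\tag{4}$$
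The law of $(Z,H)$ is unchanged, so Condition 1 still holds.

> **Figure 3: The learning algorithm.**
>
> Let $N'=N+2$, and let $\ell$ be the least positive integer with $4e^2\ell2^{-\ell}\le\epsilon/2$. Set $K=2N'\ell^2mn(k+2)^2/\zeta^2$ and $\lambda=\epsilon\tau^2/(4\ell)$.
>
> 1. For $i\in[\ell]$, run Figure 2 on examples with noise $\rho_i=i^2/(2N'\ell^2)$, using size bound $N'$ and failure probability $\delta/\ell$. Let $\hat\alpha_i$ be the resulting evaluator.
> 2. Define $\displaystyle\hat p(t)=\sum_{i=1}^{\ell}\omega_i\,[\hat\alpha_i(t^+)]_1$, where $\displaystyle\omega_i=\prod_{j\in[\ell],\,j\ne i}\frac{j^2}{j^2-i^2}$.

**Theorem 5 (Main theorem)** *There is an absolute constant $C_0$ with the following property. Take any L-PCFG and outside features satisfying Condition 1, any $N\ge1$, and any $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm in Figure 3 uses at most*
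$$\frac1{\epsilon^2}\left(\frac{2Nkmn}{\zeta}\log\frac2{\epsilon\delta}\right)^{C_0}$$
*examples and trees, and its output satisfies*
$$\sum_{|t|\le N}|\hat p(t)-p(t)|\le\epsilon.$$
*The training time, and the time to compute $\hat p(t)$, are polynomial in $d$ and in this sample bound.*

The proof is in Section B.1. The power of $\epsilon$ cannot be improved, since the problem includes estimating the bias of a coin.

The learned model also supports parsing. For a sentence $x$, let $p_x(a,i,j)$ be the total probability of the parses of $x$ in which $a$ spans words $i$ through $j$.

**Proposition 6** *When the algorithm in Figure 3 succeeds, a randomized polynomial-time procedure computes estimates $\tilde p_x$ such that, for every $(a,i,j)$,*
$$\sum_x\mathbf E\,|\tilde p_x(a,i,j)-p_x(a,i,j)|\le2\epsilon.$$
*The sum is over all sentences with at most $(N+1)/2$ words.*

Finally, when inside features are supplied, the original spectral algorithm satisfies a stronger bound than (1).

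**Proposition 7** *In the setting of Theorem 8 of Cohen et al. (2014), allow $\gamma=0$ and let $\epsilon\le1$. Put $M_0=C_1N^2\epsilon^{-2}\log((2k+1)/\delta)$ for a large absolute constant $C_1$. Suppose that each of their two samples contains at least*
$$M_0\,\frac{k^2m^2}{\xi^4\sigma^2},\qquad M_0\,\frac{n+m/\xi^2}{\sigma^2},\qquad M_0\,\frac{km}{\xi^2}$$
*examples of each in-terminal, of each pre-terminal, and of the root, respectively. Then their estimate satisfies $\sum_{|t|\le N}|\hat p(t)-p(t)|\le\epsilon$ with probability at least $1-\delta$.*

Since $\gamma\le1/(km)^2$, the first quantity improves on (1) by a factor of order at least $k^2m^4/\sigma^2$. The propositions are proved in Sections B.2 and B.3.

## 9. Discussion

Theorem 5 extends to the sum over trees of all sizes. Suppose that the expected size of a tree generated from any $a(h)$ is at most $\bar N$. During a leftmost derivation, add the number of rules used to the expected sizes of the pending symbols. This sum is a martingale that starts at or below $\bar N$ and has increments bounded by $2\bar N$. By Azuma's inequality, for $N\ge\bar N$,
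$$\mathbf P(|t|>N)\le\exp\!\left(-\frac{(N-\bar N)^2}{8N\bar N^2}\right).$$
Taking $N=O(\bar N^2\log(2/\epsilon))$ gives total $\ell_1$ error at most $2\epsilon$, still at the rate $\epsilon^{-2}$ up to logarithms.

The result has two limitations. The exponent $C_0$ is large, and we have not optimized it. Also, the output is a procedure for computing probabilities and marginals, and is not itself an L-PCFG. We leave open whether an explicit grammar can be found efficiently under Condition 1.

## Appendix A. Proofs of Theorems 2, 3 and 4

### A.1 Consequences of Regularity

**Lemma 8** *A $K$-regular grammar has the following properties.*

*(a) For all $t$ and $h$, $\;y(t)_h\asymp\|\alpha(t)\|\asymp\mu(t)$ and $\mu(t)\ge K^{-|t|}$. Moreover,*
$$K^{-1}\mu(t_1)\mu(t_2)\le\mu(r(t_1,t_2))\le K^2\mu(t_1)\mu(t_2).$$

*(b) If $\nu(o)>0$, then $\mu(o[t'])\asymp\nu(o)\mu(t')$.*

*(c) For every $f\ge0$, $\;\sum_{|t|\le N}\mu(t)\sum_vf(t_v)\lesssim\sum_{|t|\le N}\mu(t)f(t)$.*

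*(d) There are bilinear maps $B^r$ with $\|B^r(x,x')\|\le K^2\|x\|\|x'\|$ such that*
$$\alpha(r(t_1,t_2))=B^r(\alpha(t_1),\alpha(t_2)),\qquad D^r(u,u')=B^r(Uu,Uu').$$

*Proof:* (a) Changing the parent state changes a parameter by a factor of at most $K$. So the entries of $y(t)$ are within a factor $K$ of each other, and $\mu(t)$ is a weighted average of them. Condition 1 handles $\|\alpha(t)\|$. Each entry of $y(r(t_1,t_2))$ lies between $K^{-1}$ and $1$ times $\|y(t_1)\|_\infty\|y(t_2)\|_\infty$. This gives the remaining claims.

(b) We have $\mu(o[t'])=\langle\beta,y(t')\rangle$ for a vector $\beta\ge0$ that depends only on $o$. Hence $\mu(o[t'])\asymp\|\beta\|_1\mu(t')$ and $\nu(o)\le\|\beta\|_1$. The smallest trees that fit the hole have one node for a pre-terminal and three nodes for an in-terminal. From any state they have total probability at least $1/K$. They all contribute to $\nu(o)$, so $\nu(o)\ge\|\beta\|_1/K$.

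(c) Pairs $(t,v)$ correspond bijectively to pairs $(o,t')$. Apply (b) and $\sum_o\nu(o)\le kN$.

(d) Take $B^r(x,x')=W^aT^r((W^b)^+x,(W^c)^+x')$, where $W^+$ is the pseudoinverse. Use (2) and the bound $\zeta\|W^+x\|_\infty\le\|WW^+x\|\le\|x\|$. ∎

### A.2 Proof of Theorem 2

We show by induction on $|t|$ that every accepted tree satisfies
$$|Gu(t)-y(t)|\le K_1\lambda\Psi(t)\,y(t),\qquad\|\hat\alpha(t)-\alpha(t)\|\le\tfrac12\|\alpha(t)\|,\tag{5}$$
for a quantity $K_1\lesssim1$ chosen below.

Let $t$ be ready. The second inequality for its proper subtrees, together with Lemma 8(a), gives $w_v\asymp\mu(t_v)$ at every node. The implied constants do not involve $K_1$.

Now let $t$ be accepted, and write $\Psi=\Psi(t)$. The vectors $u_v$, $s_v$ and $\bar u_v$ have norm at most $\sqrt\Psi\,w_v$. In the constraint at a binary node $v$, delete the slack term and replace the estimates by the true moments. The two sides then differ in norm by at most
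$$\lambda\|s_v\|+\tau\lambda\big(\|u_v\|+3\Psi w_{v1}w_{v2}\big)\lesssim\lambda\Psi\mu(t_v).$$
The same bound holds at a leaf, with 1 in place of $3\Psi w_{v1}w_{v2}$. By (2) and Condition 1 we can cancel $W$, which gives
$$Gu_v=T(Gu_{v1},G\bar u_{v2})+T(G\bar u_{v1},Gu_{v2})-T(G\bar u_{v1},G\bar u_{v2})+\mathrm{err}_v.$$
At a leaf, $Gu_v=y(t_v)+\mathrm{err}_v$. In both cases $|\mathrm{err}_v|\le K_0\lambda\Psi\,y(t_v)$, where $K_0\lesssim1$ does not involve $K_1$.

Set $K_1=4NK_0$ and $\theta=K_1\lambda\Psi$. For large $C$ we have $\theta\le2K_1\tau\le1/(4N)$. Write $y_v=y(t_v)$, $\Delta_v=Gu_v-y_v$ and $\bar\Delta_v=G\bar u_v-y_v$. By bilinearity,
$$\Delta_v=T(\Delta_{v1},y_{v2}+\bar\Delta_{v2})+T(y_{v1}+\bar\Delta_{v1},\Delta_{v2})-T(\bar\Delta_{v1},\bar\Delta_{v2})+\mathrm{err}_v.$$
The induction hypothesis gives $|\bar\Delta_v|\le\theta y_v$ at non-root nodes. Let $e_v$ be the least number with $|\Delta_v|\le e_vy_v$. Since $T$ is nonnegative,
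$$e_v\le(1+\theta)(e_{v1}+e_{v2})+\theta^2+K_0\lambda\Psi\le(1+\theta)(e_{v1}+e_{v2})+\frac\theta{2N}.$$
At leaves, $e_v\le\theta/(2N)$. Summing the contributions of at most $N$ nodes gives $e_{\rm root}\le(1+\theta)^N\theta/2\le\theta$. This is the first part of (5).

It follows that $\|Uu(t)-\alpha(t)\|\le\theta\|y(t)\|_\infty$. Also, $\|\hat\alpha(t)-Uu(t)\|\le\tau\lambda\sqrt\Psi\,w(t)$. These two bounds give the inequality in the theorem. Because $\lambda\Psi\le2\tau$, they also give the second part of (5) when $C$ is large. ∎

### A.3 Proof of Theorem 3

Let $\mathcal R_j$ and $\mathcal A_j$ be the sets of ready and of accepted trees with at most $j$ nodes. Put $\bar\Phi=\chi\Phi=\min(\Phi,\tau/\lambda)$ and
$$F_j=\sum_{t\in\mathcal R_j}\mu(t)\bar\Phi(t),\qquad F_0=0.$$
Since $\Psi(t)\le1+\sum_v\Phi(t_v)$, Lemma 8(c) gives
$$\sum_{t\in\mathcal A_j}\mu(t)\Psi(t)\lesssim1+F_j.\tag{6}$$
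The main work is to prove that, for each $j\in[N]$,
$$F_j\lesssim(1+\tau F_{j-1})\sqrt{1+F_j}.\tag{7}$$

**Step 1: A feasible point.** For each non-terminal let $A=U^\top\Lambda^{-1/2}$ and $Q=\lambda\Lambda^{-1/2}$. Both have norm at most 1, and $UA=\Lambda^{1/2}-\lambda Q$. Let $z(t')=\Lambda^{-1/2}\alpha(t')$.

Fix $t\in\mathcal R_j$ and write $z_v=z(t_v)$. Set $u_v^*=Az_v$, and let $s_v^*$ be the slack determined by the constraints of Figure 1. Then
$$Uu_v^*=\alpha(t_v)-\lambda Qz_v.$$
At a binary node write $B=B^{r_v}$ and $E=\hat D^{r_v}-D^{r_v}$. For $i=1,2$ write $\alpha_i=\alpha(t_{vi})$ and $\bar\alpha_i=U\bar u_{vi}$. Lemma 8(d) gives
$$B(\alpha_1,\bar\alpha_2)+B(\bar\alpha_1,\alpha_2)-B(\bar\alpha_1,\bar\alpha_2)=\alpha(t_v)-B(\alpha_1-\bar\alpha_1,\alpha_2-\bar\alpha_2).$$
Substituting into the constraint, we obtain
$$s_v^*=Q'z_v+Y_{v1}z_{v1}+Y_{v2}z_{v2}+\mathrm{rem}(t_v),\tag{8}$$
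where
$$\begin{aligned}
Q'&=Q-\lambda^{-1}(\hat U-U)A,\\
Y_{v1}z&=\lambda^{-1}E(Az,\bar u_{v2})-B(Qz,\bar\alpha_2),\\
Y_{v2}z&=\lambda^{-1}E(\bar u_{v1},Az)-B(\bar\alpha_1,Qz),\\
\mathrm{rem}(t_v)&=-\lambda^{-1}\big[B(\alpha_1-\bar\alpha_1,\alpha_2-\bar\alpha_2)+E(\bar u_{v1},\bar u_{v2})\big].
\end{aligned}$$
At a leaf, (8) holds without the $Y$ terms and with $\mathrm{rem}(t_v)=\lambda^{-1}(\hat d^{r_v}-d^{r_v})$.

We have $\|Q'\|\le2$. If $v$ has sibling $v'$, then accuracy and Theorem 2 give
$$\|Y_v\|\lesssim w_{v'}\big(1+\tau\sqrt{\Psi(t_{v'})}\big).\tag{9}$$
At a binary node they give
$$\frac{\|\mathrm{rem}(t_v)\|}{w_v}\lesssim\lambda\Psi(t_{v1})\Psi(t_{v2})+\tau\sqrt{\Psi(t_{v1})\Psi(t_{v2})}\lesssim\tau\sqrt{\Psi(t_{v1})\Psi(t_{v2})},\tag{10}$$
where the last step uses $\lambda\Psi\le2\tau$. At a leaf this ratio is at most $\tau$.

**Step 2: The cost as a correlation.** The optimum in Figure 1 is the point of least weighted norm in an affine space. Its inner product with any feasible point therefore equals its squared norm:
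$$\Phi(t)=\sum_v\frac{\langle u_v,u_v^*\rangle+\langle s_v,s_v^*\rangle}{w_v^2}.\tag{11}$$
The map $Y_v$ depends only on the context $o$ of $v$, and not on $t_v$. We can thus define
$$L_oz=(Az,\ Q'z,\ Y_vz/w_{v'}),$$
omitting the third block at the root. Multiply (11) by $\chi(t)w(t)$, substitute (8), and sum over $t\in\mathcal R_j$. Collecting the terms in each $z_v$ and comparing with (3) gives
$$F_j\asymp\sum_{t\in\mathcal R_j}w(t)\bar\Phi(t)=\sum_o\Gamma_o+\Gamma_{\rm rem},\tag{12}$$
where
$$\Gamma_o=\sum_{t'}\langle g_{o,j}(t'),L_oz(t')\rangle=\operatorname{tr}\big(L_o\Lambda^{-1/2}U_{g_{o,j}}\big),$$
$$\Gamma_{\rm rem}=\sum_{t\in\mathcal R_j}\chi(t)w(t)\sum_v\frac{\langle s_v,\mathrm{rem}(t_v)\rangle}{w_v^2}.$$
From now on, $o$ ranges over contexts of trees in $\mathcal R_j$. The subtree at the sibling of the hole, if there is one, lies in $\mathcal A_{j-1}$. By (9), Lemma 8(c) and (6),
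$$\|L_o\|\lesssim\lambda^{-1/2},\qquad\sum_o\nu(o)\|L_o\|^2\lesssim1+\tau^2F_{j-1}.\tag{13}$$

**Step 3: The size of the candidates.** Write $g=g_{o,j}$. Since $\chi^2\Phi\le\bar\Phi$, Theorem 2 and Lemma 8(a) show that for $t=o[t']\in\mathcal R_j$,
$$\|g(t')\|\lesssim\frac{\mu(t)}{\mu(t')}\sqrt{\bar\Phi(t)}.$$
Let $f(o)=\sum_{t':\,o[t']\in\mathcal R_j}\mu(o[t'])\bar\Phi(o[t'])$, so that $\sum_of(o)\le NF_j$. Lemma 8(b) yields
$$\sup\|g\|\lesssim\nu(o)\lambda^{-1/2},\qquad\mathbf E\|g\|^2\lesssim\nu(o)f(o).\tag{14}$$
Hence, for some $1\le K_2\lesssim1$, the number $b_o=K_2\sqrt{\nu(o)(\nu(o)+f(o))}$ bounds both $\sqrt\lambda\sup\|g\|$ and $(\mathbf E\|g\|^2)^{1/2}$.

We have $K^{-N}\le\nu(o)\le1$ and $f(o)\le\tau/\lambda$. For large $C$ this gives $\lambda^N\le b_o\le1/(2\lambda)$. So some integer $i$ in the permitted range satisfies $\frac12<2^ib_o\le1$. For this $i$, clipping does not change $2^ig$. Thus $2^ig$ is a candidate, and its second moment is at most 1.

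**Step 4: Summing over contexts.** If $o$ is covered, Step 3 gives $\|\Lambda^{-1/2}U_g\|\le14b_o$. The columns of $U_g$ lie in the range of $W$, so $U_g$ has rank at most $m$. Therefore $|\Gamma_o|\le14m\|L_o\|b_o$. By Cauchy–Schwarz and (13),
$$\sum_{o\text{ covered}}|\Gamma_o|\lesssim\sqrt{1+\tau^2F_{j-1}}\,\sqrt{1+F_j}.$$
For any context, (13), (14) and $\|z(t')\|\le\mu(t')/\lambda$ give $|\Gamma_o|\lesssim\nu(o)/\lambda^2$. The total contribution of the uncovered contexts is therefore $\lesssim1$.

For the remainder, apply Cauchy–Schwarz and Lemma 8(c), followed by (10) and Lemma 8(a):
$$\Gamma_{\rm rem}^2\lesssim F_j\sum_{t\in\mathcal R_j}\mu(t)\frac{\|\mathrm{rem}(t)\|^2}{w(t)^2}\lesssim F_j\,\tau^2\Big(1+\sum_{t\in\mathcal A_{j-1}}\mu(t)\Psi(t)\Big)^2.$$
By (6), $|\Gamma_{\rm rem}|\lesssim\tau(1+F_{j-1})\sqrt{F_j}$. Inserting these three bounds in (12) proves (7).

**Step 5: Conclusion.** By (7), $1+F_j\le K_3(1+\tau F_{j-1})^2$ for some $K_3\lesssim1$ that is independent of $j$. Take $C$ large enough that $\tau\le1/(4K_3)$. Induction on $j$ then gives $F_j\le4K_3$ for all $j\le N$.

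By Theorem 2 and (6), the total error on accepted trees is $\lesssim\lambda$. On any other tree with at most $N$ nodes, the error is at most $\mu(t)$. Such a tree has a subtree that is ready but not accepted, and this subtree has $\bar\Phi=\tau/\lambda$. By Lemma 8(c), these trees have total mass $\lesssim\lambda F_N/\tau$. The whole error is thus $\lesssim\lambda/\tau$, and so it is at most $\lambda/\tau^2$ for large $C$. ∎

### A.4 Proof of Theorem 4

We use the following inequality (Smale and Zhou, 2007, Lemma 2). Let a random vector in a Hilbert space have norm at most $b$ and second moment at most $V$. With probability at least $1-\delta'$, the average of $M$ independent copies is within
$$\frac{2b\log(2/\delta')}M+\sqrt{\frac{2V\log(2/\delta')}M}\tag{15}$$
of its mean.

Let $J=\lceil10m\log_2(1/\lambda)\rceil$. We maintain the following invariant: each $\phi^a$ has fewer than $J$ appended coordinates, each bounded by $\lambda^{-1/2}$ and with second moment at most 3. Call a round *good* if:

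1. the estimates in step 1 are accurate;
2. $|\hat{\mathbf E}\|g\|^2-\mathbf E\|g\|^2|\le1$ for every candidate examined;
3. $\|\hat U_g-U_g\|\le\lambda$ for every candidate examined that has $\mathbf E\|g\|^2\le3$;
4. an uncovered context is collected whenever the uncovered weight exceeds $\lambda^2$.

**All rounds are good with high probability.** Under the invariant, the random vectors in items 1 and 3 have norm at most $J/\lambda$. Their second moments are at most $9K^2J^2$; for $D^r$ this uses Lemma 8(a). The variables in item 2 are bounded by $1/\lambda$.

The first $kJ$ rounds compute $(\lambda\delta)^{-O(1)}$ averages. Each average uses examples that are independent of the function being averaged. We may therefore apply (15) conditionally, with $\log(2/\delta')=O(L)$, and take a union bound. Since $J=O(KL)$, the errors in items 1 and 3 are $O(K^2\tau^{3/2}\lambda)\le\tau\lambda$. The errors in item 2 are $O(\tau^{3/2})\le1$. So items 1–3 hold throughout, except with probability $\delta/2$.

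A tree with at most $N$ nodes has at most $N$ contexts. If the uncovered weight exceeds $\lambda^2$, then the trees of this size that have an uncovered context have total $\mu$-mass at least $\lambda^2/N$. Step 2 misses them all with probability at most $\exp(-M\lambda^2/N)\le\delta/(2kJ)$.

**Good rounds make progress.** Since $\|\hat U-U\|\le\lambda$, we have $\Lambda/3\preceq\hat\Lambda\preceq3\Lambda$. Suppose that a coordinate is appended. It is bounded by $\lambda^{-1/2}$, and item 2 shows that its second moment is at most 3. It adds the column $U_gx$ to $U^a$, and
$$\|\Lambda^{-1/2}U_gx\|\ge\frac{\|\hat\Lambda^{-1/2}\hat U_gx\|-1}{\sqrt3}>1.$$
By the matrix determinant lemma, $\det(\Lambda^a/\lambda^2)$ at least doubles.

The matrix $U^a$ has rank at most $m$, and its columns have squared norm at most 3. After $J$ additions we would have $2^J\le(1+3J/\lambda^2)^m\le\lambda^{-5m}$, which is false. So the invariant persists, and the algorithm stops within $kJ$ rounds.

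**The last round satisfies Theorem 3.** Suppose the uncovered weight exceeds $\lambda^2$ in a good round. Then some examined candidate has $\mathbf E\|g\|^2\le1$ and $\|\Lambda^{-1/2}U_g\|>7$. It follows that $\hat{\mathbf E}\|g\|^2\le2$ and $\|\hat\Lambda^{-1/2}\hat U_g\|>7/\sqrt3-1>3$. The algorithm does not stop in such a round.

Finally, evaluating a candidate or a feature coordinate takes at most $N$ least-squares solves, each with $O(N(d+J))$ variables. This gives the running time. ∎

## Appendix B. Proofs for Section 8

### B.1 Proof of Theorem 5

By (4) and $\gamma^a_h\ge\zeta$, each of the $\ell$ noisy grammars is $K$-regular for the size bound $N'$. An inside tree with more than $2N'+1$ nodes contributes zero to every average in Figure 2, and supplies no contexts. We may therefore stop the noise process when it exceeds that size. Each noisy example then costs $O(N)$ original examples and trees.

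Since $\ell=O(\log(2/\epsilon))$, the sample and time bounds follow from Theorem 4. Let $p_\rho(t)$ be the probability of $t^+$ under (4). By Theorems 3 and 4, with probability at least $1-\delta$, for all $i\in[\ell]$,
$$\sum_{|t|\le N}\big|[\hat\alpha_i(t^+)]_1-p_{\rho_i}(t)\big|\le\frac\epsilon{4\ell}.\tag{16}$$

View $p_\rho=(p_\rho(t))_{|t|\le N}$ as a vector-valued polynomial in a complex variable $\rho$, with $p_0=p$. For each parent state, the absolute values of the parameters in (4) sum to at most $1+2|\rho|$. Hence
$$\|p_\rho\|_1\le(1+2|\rho|)^{N'}\le e^2\qquad\text{for }|\rho|\le1/N'.$$
By Cauchy's estimate, the coefficient of $\rho^j$ has $\ell_1$ norm at most $e^2(N')^j$. Each $\rho_i$ is at most $1/(2N')$. At $\rho_i$, the terms of degree at least $\ell$ thus have total norm at most $e^22^{1-\ell}$.

The $\omega_i$ are the Lagrange weights for evaluation at 0 from the points $\rho_1,\dots,\rho_\ell$. They are exact for polynomials of degree less than $\ell$. Writing $j^2-i^2=(j-i)(j+i)$ gives
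$$|\omega_i|=\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le2.$$
Therefore $\|p-\sum_i\omega_ip_{\rho_i}\|_1\le4e^2\ell2^{-\ell}\le\epsilon/2$. By (16), estimation adds at most $\epsilon/2$. ∎

### B.2 Proof of Proposition 6

By Theorem 5, it suffices to approximate the marginals of $\hat p$. By linearity, we can treat each of the $\ell$ regular grammars separately. Fix a sentence and append word 1. We must estimate a sum $\sum_tf(t)$ over its parses with root $S$. The function $f$ is computable, vanishes on trees that are not accepted, and satisfies $|f|\lesssim\mu$.

Process the chart items $(a,i,j)$ in order of increasing span length. For each item we give nonzero weights $\kappa$ to at most $P$ trees, as follows.

1. Set $\tilde\kappa(t')=1$ for an accepted leaf, $\tilde\kappa(r(t_1,t_2))=\kappa(t_1)\kappa(t_2)$ for an accepted binary tree, and $\tilde\kappa=0$ otherwise. At most $k^2NP^2$ trees need to be examined.
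2. Let $\Xi=\sum_{t'}\tilde\kappa(t')w(t')$ and start from $\kappa=0$. If $\Xi>0$, draw $P$ trees independently with probabilities $\tilde\kappa w/\Xi$. Each draw $t'$ adds $\Xi/(Pw(t'))$ to $\kappa(t')$.

Conditionally on the earlier items, $\mathbf E\kappa=\tilde\kappa$. The output is $\sum_t\kappa(t)f(t)$.

At any stage, let $\Pi(t)$ be the product of the weights of the maximal subtrees of $t$ whose items have been processed. Initially $\Pi=1$, and at the end $\Pi=\kappa$. Each $\Pi(t)$ is a supermartingale, so $\mathbf E\,\Pi(t)\le1$ throughout.

Processing an item changes $\sum_t\Pi(t)f(t)$ by
$$\sum_{t'}\big(\kappa(t')-\tilde\kappa(t')\big)h(t'),\qquad h(t')=\sum_o\Pi(o)f(o[t']).$$
Here $o$ ranges over the contexts of that item in the sentence, and $\Pi(o)$ collects the factors outside the hole. Let $V=\sum_o\Pi(o)\nu(o)$. Lemma 8(b) and Theorem 2 give $|h(t')|\lesssim Vw(t')$ for accepted $t'$. They also give $V\Xi\lesssim\sum_t\Pi(t)\mu(t)$.

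The change has conditional mean zero and conditional standard deviation $\lesssim V\Xi/\sqrt P$. Summing over the $O(kN^2)$ items, the expected absolute error is $\lesssim P^{-1/2}\sum_t\mu(t)$. Summed over all sentences, it is $\lesssim P^{-1/2}$. Taking $P=K^{O(1)}\epsilon^{-2}$ makes this at most $\epsilon/(2\ell)$. Since $|\omega_i|\le2$, the proposition follows. ∎

### B.3 Proof of Proposition 7

This section uses the notation of Cohen et al. (2014), including their row vectors and $G^a=(\hat U^a)^\top I^a$. The argument carries the $\ell_1$ error propagation of Hsu et al. (2009) over to trees. We need three facts from the former paper.

- *Lemma 19.* With probability at least $1-\delta$, the Frobenius errors in each $\hat\Omega^a$, in each family $(\hat D^{a\to b\,c})_{b,c}$, in each family $(\hat d^\infty_{a\to x})_x$, and in the family $(\hat c^1_a)_a$ are $O(\sqrt{\log((2k+1)/\delta)/M})$. Here $M$ is the number of examples averaged.
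- *Proof of Lemma 15.* If $\|\hat\Omega^a-\Omega^a\|_F\le\sigma/3$, then $\sigma_m(\hat\Sigma^a)\ge2\sigma/3$ and $\sigma_m(G^a)\ge\sqrt3\,\xi/2$.
- *Eqs. 17–20.* We have $D^r(y,y')=T^r(yG^b,y'G^c)(G^a)^{-1}\Sigma^a$, $\;d^\infty_r=q_r(G^a)^{-1}\Sigma^a$ and $c^1_a=G^a\pi^a$.

Let $\Delta_a$ bound the errors for non-terminal $a$, and let $\Delta_0$ bound the error at the root. Our sample sizes ensure $\Delta_a\le\sigma/3$. The estimate $\hat p$ is unchanged if we pass to the parameters
$$\hat T^r(y,y')=\hat C^r(y(G^b)^{-1},y'(G^c)^{-1})G^a,\qquad\hat q_r=\hat c_r^\infty G^a,\qquad\hat\pi^a=(G^a)^{-1}\hat c_a^1.$$
With $X^a=(G^a)^{-1}(\Sigma^a-\hat\Sigma^a)(\hat\Sigma^a)^{-1}G^a$, the third fact gives
$$(\hat T^r-T^r)(y,y')=T^r(y,y')X^a+(\hat D^r-D^r)(y(G^b)^{-1},y'(G^c)^{-1})(\hat\Sigma^a)^{-1}G^a.$$

Fix a parent $a(h)$, and sum absolute values over $(r,h_2,h_3)$. The columns of $G^a$ have norm at most 1, so column $h$ of $X^a$ has $\ell_1$ norm $O(\sqrt m\,\Delta_a/(\xi\sigma))$. This bounds the contribution of the first term, because the true parameters of each parent state sum to 1. The second term has $k^2m^2$ entries, with Euclidean norm $O(\Delta_a/(\xi^2\sigma))$. The total is $O(km\Delta_a/(\xi^2\sigma))$.

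For a pre-terminal, $\hat q_r-q_r=q_rX^a+(\hat d_r^\infty-d_r^\infty)(\hat\Sigma^a)^{-1}G^a$. The same reasoning gives a total of $O((\sqrt m/\xi+\sqrt n)\Delta_a/\sigma)$. At the root, $\|\hat\pi-\pi\|_1=O(\sqrt{km}\,\Delta_0/\xi)$. For large $C_1$, all these totals are at most $\eta=\epsilon/(4N)$.

Increase each true parameter by the absolute value of its error, and let $p^+$ be the resulting weight function. Expanding products gives $|\hat p-p|\le p^+-p$. Now consider all leftmost derivations, with their hidden states, stopped on completion or after $N$ rules. Their true weights sum to 1, and their increased weights sum to at most $(1+\eta)^{N+1}$. No weight decreases, so restricting to completed derivations gives
$$\sum_{|t|\le N}|\hat p(t)-p(t)|\le(1+\eta)^{N+1}-1\le\epsilon.\qquad∎$$
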